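# How far the tolerance can improve the accessibility of a central divided difference method: a threshold between degrees four and five

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study, on complex polynomials $p$, the derivative-free method of Hernández-Verón, Magreñán, Martínez and Singh, which replaces $p'(z)$ in Newton's method by a central divided difference with increment $t|p(z)|$. Small tolerances $t$ imitate Newton's method. We show that large ones can give better accessibility. For almost every cubic, and every $t$ above a bound that depends on the cubic, almost every starting point converges to a root. This includes $z^3-2z+2$, for which Newton's method fails on an open set. For almost every quartic, the proportion of convergent starting points in any disc tends to one as $t\to\infty$. Under additional explicit conditions, it equals one for all large $t$. These results extend to no higher degree. For each $d\ge5$, we construct an open set of polynomials of degree $d$ and two discs such that, whatever the tolerance, the method fails throughout one of the discs. For an explicit quintic, the proportion of convergent starting points tends to zero as $t\to\infty$.

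**Keywords:** derivative-free iterative processes; central divided differences; accessibility; almost everywhere convergence.

**2020 Mathematics Subject Classification:** 65H04; 65H05; 37N30.

## 1 Introduction

An iterative method for a nonlinear equation $F(x)=0$ is judged by its speed, its cost and its accessibility, that is, the set of starting points from which it reaches a solution. Steffensen-type methods avoid the derivative in Newton's method and keep its speed, but their accessibility is usually much poorer. Several works study this loss or repair it with predictor steps [3, 5, 7].

Hernández-Verón, Magreñán, Martínez and Singh [6] proposed the process

$$y_{n+1}=y_n-\big[y_n-\|F(y_n)\|\mathbf{Tol},\;y_n+\|F(y_n)\|\mathbf{Tol};F\big]^{-1}F(y_n),\qquad \mathbf{Tol}=(tol,\dots,tol). \tag{1}$$

Their semilocal convergence condition tends to Kantorovich's as $tol\to0$. They measure accessibility on the complex polynomial $z^3-z$ and find that 99.97%, 99.99% and 100.00% of the starting points converge for $tol=0.02$, $0.002$ and $0.0002$. In that study, Newton's method is the standard to be approached.

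Our goal is to find out how much accessibility can be gained when the tolerance is chosen freely for each polynomial. We write $t=tol$ and read (1) in $\mathbb C$ with the modulus and the complex difference quotient:

$$z_{n+1}=T(z_n),\qquad T(z)=z-\frac{p(z)}{\Delta(z)},\qquad \Delta(z)=\frac{p(z+h)-p(z-h)}{2h},\qquad h=t|p(z)|. \tag{2}$$

If $p$ has degree $d$, Taylor's formula gives

$$\Delta(z)=\sum_{k=0}^{K}\frac{p^{(2k+1)}(z)}{(2k+1)!}\,\big(t|p(z)|\big)^{2k},\qquad K=\Big\lfloor\frac{d-1}{2}\Big\rfloor, \tag{3}$$

which also defines $\Delta$ at the roots. The *failure set* $E_t=E_t(p)$ consists of the points whose orbit is undefined at some step or does not converge to a root. We put no limit on the number of iterations. For $d\le2$, method (2) is Newton's method. For larger $d$ we prove the following.

- **Degree three.** Let $p$ be monic, with $\operatorname{Re}p'(\alpha)\ne0$ at each root $\alpha$, and with $p'(\alpha)$ real and negative for at most one root. Then $E_t$ has area zero for all large $t$ (Theorem 10).
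- **Degree four.** For almost every $p$, the area of $E_t$ in any disc tends to zero as $t\to\infty$ (Theorem 4). Under the conditions (H1)–(H3) of Section 2, it is zero for all large $t$ (Theorem 10).
- **Every degree $d\ge5$.** There is a nonempty open set of polynomials for which the area of $E_t$ in a fixed disc has a positive lower bound independent of $t$ (Theorem 15).

We also consider the increment $h=e^{i\theta}t|p(z)|$, with failure set $E_{t,\theta}(p)$. The value $\theta=\pi/4$ corresponds to reading $(tol,tol)$ as a complex number. The substitution $z=e^{i\theta}w$ gives

$$E_{t,\theta}(p)=e^{i\theta}E_t(p_\theta),\qquad p_\theta(w)=e^{-id\theta}p(e^{i\theta}w), \tag{4}$$

so the threshold between degrees four and five is the same for every fixed direction. Corollaries 11 and 17 treat the case where the direction is also free.

The closest earlier results concern general convergence. Newton's method has attracting cycles already for cubics [12]. McMullen [8] proved that no purely iterative rational algorithm is generally convergent in degree four or more. Shub and Smale [11] constructed such algorithms in every degree by allowing complex conjugation. Failure on open sets is also known for the Weierstrass method [10] and the Ehrlich–Aberth method [4]. None of these results decides our question, because the map (2) is not holomorphic and its parameter may depend on $p$. We know of no earlier theorem on almost everywhere convergence of (2) for $d\ge3$, or on its failure for all tolerances at once.

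We borrow three ideas. Residue arguments for complex vector fields are classical; see [2]. The area count in Theorem 10 is in the spirit of Rantzer's density criterion [9]. The Newton cycle in Section 3 is the standard one [12].

Section 2 treats degrees three and four, Section 3 contains the examples of higher degree, and Section 4 gives conclusions.

Throughout, $B(z,r)$ is an open disc and a null set is a set of area zero. We write $DT$ for the real derivative of $T$ and $J=\det DT$. In a coordinate $u$, the image of $u$ under $T$ is $u^+$. The letters $c,C$ denote positive constants independent of $t$. Multiplying $p$ by $a\neq0$ has the same effect as multiplying $t$ by $|a|$. We often use the following standard fact: if $f$ is injective with nonzero Jacobian on a compact set, and $f_t\to f$ in $C^1$ near that set, then $f_t$ is injective on it for large $t$.

## 2 The iterative method (2) for polynomials of degree three and four

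For large $t$, method (2) follows a flow, except near the roots and near one or two further points. We first describe the flow and then study these points.

### 2.1 A comparison with a flow

In this subsection, $p$ is monic of degree $d\in\{3,4,5\}$ with simple roots $\alpha_1,\dots,\alpha_d$. Degree five is included for use in Section 3. Put $q=p^{(2K+1)}/(2K+1)!$. Thus $q=1$ for $d=3,5$, and $q=4(z-\mu)$ for $d=4$, where $\mu$ is the mean of the roots. The form $\omega=q\,dz/p$ has residues

$$\rho_j=\frac{q(\alpha_j)}{p'(\alpha_j)},\qquad \sum_j\rho_j=0 .$$

We assume:

**(H1)** $\operatorname{Re}\rho_j\ne0$ for every $j$, and no sum $\sum_{j\in I}\rho_j$ belongs to $i\mathbb R\setminus\{0\}$.

On $X=\{z:p(z)q(z)\ne0\}$, consider the equation

$$\dot z=-p(z)/q(z). \tag{5}$$

We speak of *trajectories* of (5) and *orbits* of $T$. The integral of $\omega$ along a trajectory is minus the elapsed time. The root $\alpha_j$ is a *sink* of (5) if $\operatorname{Re}\rho_j>0$ and a *source* otherwise. We call the zeros of $\omega$ on the Riemann sphere *saddles*. They are $\infty$ and, if $d=4$, the point $\mu$. Let $U\subset X$ be the open set of points whose trajectory tends to a sink.

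**Lemma 1.** *Under (H1), every trajectory tends to a sink or to a saddle, and none joins a saddle to itself. Moreover, $\mathbb C\setminus U$ is null.*

*Proof.* Suppose that the forward limit set of a trajectory contains a point $z_*\in X$. In the local coordinate $\Phi=\int_{z_*}\omega$, the motion is $\dot\Phi=-1$. For each small $\varepsilon$, the trajectory therefore crosses the segment $\{\operatorname{Re}\Phi=0,\ |\operatorname{Im}\Phi|\le\varepsilon\}$ infinitely often.

The arc between two consecutive crossings, closed along the segment, is a Jordan curve. The integral of $\omega$ over this curve has nonzero real part, and its imaginary part has modulus at most $2\varepsilon$. It also equals $\pm2\pi i\sum_{j\in I}\rho_j$ for some $I$. There are finitely many such sums, so this contradicts (H1) for small $\varepsilon$.

The limit set is connected, so it is a single root or saddle, and it cannot be a source. A trajectory joining a saddle to itself would give a Jordan curve on the sphere with a real nonzero integral, again contradicting (H1). Finally, near a saddle, $\int\omega=\zeta^k$ in a suitable coordinate $\zeta$. A trajectory tending to the saddle lies in $\operatorname{Im}\zeta^k=0$, so there are only finitely many of them. □

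**Lemma 2.** *Let $\mathcal K\subset X$ be compact, and let $G$ be an open set met by every forward trajectory from $\mathcal K$. There is a compact set $\mathcal K'\subset X$ such that, for large $t$, every orbit from $\mathcal K$ enters $G$ within $Ct^{2K}$ steps and stays in $\mathcal K'$ up to and including that step.*

*Proof.* By (3), uniformly on compact subsets of $X$,

$$T(z)=z+t^{-2K}\big(V(z)+O(t^{-2})\big),\qquad DT=I+O(t^{-2K}),\qquad V=-\frac{p}{q|p|^{2K}}. \tag{6}$$

The field $V$ has the same trajectories as (5). Cover $\mathcal K$ by finitely many closed discs, each of which the flow of $V$ carries into $G$ at some fixed time. By (6), $T$ is a consistent one-step scheme for $V$ with step $t^{-2K}$. By the discrete Gronwall inequality, its orbits converge to that flow, uniformly on these discs and time intervals. □

### 2.2 Behavior near the roots

Let $\alpha$ be a simple root of a polynomial $p$ of any degree. Put $g(z)=p(z)/(z-\alpha)$ and $u=t\,p'(\alpha)(z-\alpha)$. Then

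$$u^+=\Big(1-\frac1Q\Big)u,\qquad |u^+|^2=|u|^2+|u|^2\,\frac{1-2\operatorname{Re}Q}{|Q|^2}, \tag{7}$$

where, by (3),

$$Q=\frac{\Delta(z)}{g(z)}=\sum_{k=0}^K b_k(z)|u|^{2k},\qquad b_k(z)=\frac{p^{(2k+1)}(z)}{(2k+1)!\,g(z)}\left|\frac{g(z)}{g(\alpha)}\right|^{2k}. \tag{8}$$

The functions $b_k$ are smooth near $\alpha$ and do not depend on $t$.

For the rest of Section 2, $p$ is monic of degree $d\in\{3,4\}$, has simple roots and satisfies (H1). Then $K=1$, $b_0(\alpha)=1$, and $b_1(\alpha)$ is the residue $\rho$ at $\alpha$.

**Lemma 3.** *If $\alpha$ is a sink, there is $r>0$ such that, for every $t$, all orbits from $B(\alpha,r)$ converge to $\alpha$.*

*Proof.* Choose $r$ so that $\operatorname{Re}b_0>1/2$ and $\operatorname{Re}b_1>0$ on the closed disc. There $\operatorname{Re}Q>1/2$, so for each $t$ the maximum of $|1-1/Q|$ is less than one. □

**Theorem 4.** *Let $p$ be monic of degree three or four, with simple roots, and assume (H1). Each compact subset of $U$ is disjoint from $E_t$ for large $t$. Consequently, $\operatorname{area}(E_t\cap W)\to0$ as $t\to\infty$, for every disc $W$.*

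*Proof.* Apply Lemma 2 with $G$ the union of the discs of Lemma 3. By Lemma 1, compact subsets of $U\cap W$ exhaust the area of $W$. □

To show that the area is exactly zero for a finite $t$, we must follow the remaining orbits for all time. We begin with the sources, which repel the flow but are attracting fixed points of $T$.

**Lemma 5.** *Let $\alpha$ be a source with residue $\rho$, and let $r$ be small. There are $0<\sigma_1<\sigma_2$ and $\delta>0$ with the following properties for large $t$. Divide $B(\alpha,r)$ into the core $|u|^2<\sigma_1$, the ring $\sigma_1\le|u|^2\le\sigma_2$ and the shell $|u|^2>\sigma_2$.*

*(i) Orbits from the core converge to $\alpha$.*

*(ii) On the ring, $J\ge1+\delta$. The points whose orbits stay in the ring forever form a null set.*

*(iii) On the shell, $|u^+|^2\ge|u|^2+c$ wherever $T$ is defined. Hence a well-defined orbit from the shell leaves $B(\alpha,r)$ within $Ct^2$ steps.*

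*(iv) If $\rho$ is not real, then $T$ is defined on $B(\alpha,r)$ and $|T(z)-z|\le C/t$ there.*

*Proof.* Take $r$ so small that $\operatorname{Re}b_1\le\frac12\operatorname{Re}\rho<0$ on the disc. Then $-\operatorname{Re}Q\ge c|u|^2$ for $|u|\ge M$, with $M$ independent of $t$. On bounded sets of the $u$-plane, $Q\to1+\rho|u|^2$ in $C^1$. Away from the zeros of this limit, $T$ therefore converges in $C^1$ to

$$f(u)=\frac{\rho|u|^2u}{1+\rho|u|^2}.$$

The map $f$ commutes with rotations, and $|f(u)|^2=\varphi(|u|^2)$ with $\varphi(\sigma)=|\rho|^2\sigma^3/|1+\rho\sigma|^2$. Hence its Jacobian at $|u|^2=\sigma$ is

$$\varphi'(\sigma)=\frac{|\rho|^2\sigma^2\,\big(3+4\sigma\operatorname{Re}\rho+|\rho|^2\sigma^2\big)}{|1+\rho\sigma|^4}. \tag{9}$$

At $\sigma_*=-1/(2\operatorname{Re}\rho)$ we have $\operatorname{Re}(1+\rho\sigma_*)=1/2$ and $\varphi'(\sigma_*)=1+(|\rho|\sigma_*)^{-2}$. Choose $\sigma_1<\sigma_*<\sigma_2$ so that $\varphi$ is smooth and $\varphi'>1$ on $[\sigma_1,\sigma_2]$.

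For large $t$, $T$ is then injective on the ring, with $J\ge1+\delta$. The compact set $N$ of points that stay in the ring satisfies $T(N)\subset N$. Thus $(1+\delta)\operatorname{area}N\le\operatorname{area}N$, which proves (ii).

On the closed core, $\operatorname{Re}Q>1/2$. On the shell, $1-2\operatorname{Re}Q\ge c|u|^2$ and $|Q|\le C|u|^2$. So (i) and (iii) follow from (7). If $\rho$ is not real, then $|Q|\ge c(1+|u|^2)$ on the whole disc. Hence $|u^+-u|=|u|/|Q|$ is bounded, which is (iv). □

### 2.3 Behavior near the saddles

We now also assume:

**(H2)** If $d=4$, then $\int_\Gamma\omega\notin\mathbb R\setminus\{0\}$ for every path $\Gamma$ from $\mu$ to $\infty$ that avoids the roots.

By Lemma 1 and (H2), the trajectories that leave a saddle lie in $U$. Each saddle is a simple zero of $\omega$, so there is a local coordinate in which $\int\omega=\zeta^2$. The trajectories lie on the curves $\operatorname{Im}\zeta^2=\text{const}$. Those on the real axis arrive at the saddle, and those on the imaginary axis leave it. Since $U$ is open,

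$$U\text{ contains every nonreal }\zeta\text{ sufficiently close to }0. \tag{10}$$

Away from the roots, (3) gives

$$T(z)=z-\frac{1}{t^2\Psi(z)},\qquad \Psi=q\,\overline p+\frac{p'}{t^2p}. \tag{11}$$

The next lemma applies at both saddles. Write $u=x+iy$, and put $\kappa=1/50$ and $\Sigma=\{u\ne0:|y|\ge\kappa|x|\}$.

**Lemma 6.** *Let $u\neq0$ and $u^+=u-\gamma\,\overline u\,(1+\vartheta)$, where $0<\gamma\le1$ and $|\vartheta|\le\kappa/4$. Then $|u^+|\le3|u|$. If $u\in\Sigma$, then $u^+\in\Sigma$ and $|y^+|\ge(1+\gamma/2)|y|$. If $u\notin\Sigma$, then $|u^+|^2\le(1-\gamma/2)|u|^2$.*

*Proof.* The first bound is immediate. On $\Sigma$ we have $|u|\le2|y|/\kappa$, so $|\gamma\overline u\vartheta|\le\gamma|y|/2$. Therefore

$$|y^+|\ge(1+\gamma/2)|y|,\qquad \kappa|x^+|\le(1-\gamma)|y|+\gamma|y|/2\le|y|.$$

Outside $\Sigma$ we have $\operatorname{Re}u^2\ge0.99|u|^2$. Hence

$$|u^+|^2/|u|^2\le1-2\gamma(0.99-0.005)+1.005^2\gamma^2\le1-\gamma/2 .\qquad\square$$

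**Lemma 7.** *There is $R$ such that $E_t\cap\{|z|>R\}$ is null for large $t$.*

*Proof.* By (11), $1/T-1/z=z^{-2}/(t^2\Psi-z^{-1})$. Multiply the numerator and denominator by $z^{3-d}\,\overline z^{\,-d}$, and put $u=i/z$. This gives

$$u^+=u-\gamma\,\overline u\,(1+\vartheta),\qquad \gamma=\frac{|u|^{2d-2}}{a\,t^2},$$

where $a\in\{1,4\}$ is the leading coefficient of $q$. Here $\vartheta=O(|u|)$ and $D\vartheta=O(1)$ near $0$, uniformly in $t\ge1$. Also $\int_\infty\omega\sim au^2/2$.

Using (10), choose $r$ so small that $\Sigma\cap\{|u|\le3r\}\subset U$, and that $|\vartheta|\le\kappa/4$ and $\gamma\le1/7$ for $|u|\le r$. By Lemma 6, an orbit that meets $\Sigma\cap\{|u|\le r\}$ later meets the compact set $\Sigma\cap\{r\le|u|\le3r\}$. For large $t$ it then converges, by Theorem 4.

Thus an orbit from $E_t\cap\{|u|\le r\}$ stays outside $\Sigma$ and tends to $u=0$. Since $|u^+-u|<|x|$, it stays in one of the two convex sectors $\{|y|<\pm\kappa x,\ |u|\le r\}$. On these sectors, the derivative of $u\mapsto u^+$ is

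$$I+\gamma\,\big(\operatorname{diag}(1-2d,\,1)+\mathcal E\big),\qquad \|\mathcal E\|_\infty\le(2d-2)(\kappa+\kappa^2)+Cr\le\tfrac12 ,$$

provided that $r$ was chosen small enough.

Let two points of one sector have difference $(\xi,\upsilon)$ with $|\xi|\le|\upsilon|$. Integrating the derivative along the segment between them gives $|\xi^+|\le|\upsilon|\le|\upsilon^+|$. By induction, two distinct points of $E_t\cap\{|u|\le r\}$ with the same $x$ would keep a positive distance forever. This is impossible, because both orbits tend to $0$. So this Borel set meets each vertical line at most once, and it is null. Take $R=1/r$. □

The finite saddle of a quartic is more delicate. Near it, $T$ is close to Boole's map $u\mapsto u-1/u$ [1], whose pole sends orbits far away, and these orbits may return. Choose $\lambda$ with $4\lambda^2\overline{p(\mu)}=1$, and use the coordinate $u$ given by $z=\mu+\lambda u/t$. Put $B_0=B(\mu,r)$ and $B_1=\{|u|\le1/2\}$.

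**Lemma 8.** *Let $d=4$. For small $r$ and large $t$, the following hold.*

*(i) Where it is defined on $B_1$, the map $T$ is injective and $|J|\ge c|u^+|^4$. On $B_0\setminus B_1$, we have $|u^+-u|\le4$.*

*(ii) If $z\in E_t\cap B_0$ and $T(z)\notin B_0$, then $z\in B_1$.*

*(iii) For every $v\in E_t\cap B_0$,*

$$\sum_{z\in B_0,\ T(z)=v}\frac1{|J(z)|}<1 .$$

*Proof.* By (11),

$$u^+=u-\frac1{\psi(u)},\qquad \psi(u)=u\,\overline{p(z)/p(\mu)}+\frac{\lambda p'(z)}{t\,p(z)} .$$

As $t\to\infty$, $\psi$ tends to the identity in $C^1$ on bounded sets. Fix a small absolute constant $\eta\le\kappa/8$. For small $r$ and large $t$, we have $\|D\psi-I\|\le\eta$ on $B_0$ and $|\psi(u)-u|\le\eta|u|$ on $B_0\setminus B_1$. The latter bound gives $|u^+-u|\le4$.

Near $B_1$, the function $1/u^+=\psi/(u\psi-1)$ converges in $C^1$ to $u/(u^2-1)$, which is univalent in the unit disc. Composing with inversion proves the rest of (i).

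For $|u|\ge1$, Lemma 6 applies in $B_0$ with $\gamma=|u|^{-2}$. To leading order, $\int_\mu\omega$ is a positive multiple of $u^2$. By (10), the compact set $\Sigma\cap\{r\le|z-\mu|\le3r\}$ lies in $U$ for small $r$, and this set does not depend on $t$. Every orbit from $B_0\cap\Sigma\cap\{|y|\ge1\}$ reaches it. By Theorem 4,

$$E_t\cap B_0\subset S=\{|y|<\max(1,\kappa|x|)\}.$$

A point of $S\cap B_0$ with $|u|\ge100$ is outside $\Sigma$, so $|u^+|<|u|$. If $1/2<|u|<100$, then $|u^+|\le104$. This proves (ii).

We prove (iii) in the coordinate $u$, which does not change $J$. First let $v\in S\cap B_0$ with $|v|\ge M$, where $M\ge100$ is a large constant. By (i), $B_1$ contributes at most $C|v|^{-4}$ to the sum. All other preimages lie in the convex set $B_0\cap\{|u-v|\le4\}$. There

$$DT=I+\psi^{-2}D\psi=I+v^{-2}\big(I+O(\eta+M^{-1})\big),$$

where complex numbers act by multiplication and the implied constant is absolute. So there is at most one such preimage, and at it

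$$J=1+2\operatorname{Re}v^{-2}+O\big((\eta+M^{-1})|v|^{-2}\big)\ge1+|v|^{-2},$$

because $v\notin\Sigma$. The sum is at most $(1+|v|^{-2})^{-1}+C|v|^{-4}$. We fix $M$ so that this is less than one.

Now let $v\in\overline S$ with $|v|\le M$. Then $\operatorname{Re}v^2\ge-1$. Under $b(u)=u-1/u$, the point $v$ has two distinct regular preimages, $u$ and $-1/u$. The identity $(u+1/u)^2=v^2+4$ and the parallelogram law give

$$\frac1{|b'(u)|^2}+\frac1{|b'(-1/u)|^2}=\frac{|u|^2+|u|^{-2}}{|u+1/u|^2}=\frac12+\frac{|v|^2}{2|v^2+4|}<1. \tag{12}$$

For large $t$, all $T$-preimages in $B_0$ of such points lie in the annulus $1/(4M)\le|u|\le M+4$, near which $T\to b$ in $C^1$.

Suppose that (iii) failed for sequences $t_n\to\infty$ and $v_n\to v$ with $|v_n|\le M$. The preimages of $v_n$ can accumulate only at $u$ and $-1/u$. Near each of these two points, $T$ is injective for large $n$, and its Jacobian converges to that of $b$. This contradicts (12). □

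### 2.4 Almost everywhere convergence

Our last condition is:

**(H3)** If $d=3$, at most one $\rho_j$ is real and negative. If $d=4$, no $\rho_j$ lies in the sector $|\arg(-\rho)|\le\pi/6$.

Fix the discs of Lemmas 3, 5 and 8 with disjoint closures. Take $R$ in Lemma 7 so large that these closures lie in $B(0,R)$. Let $G$ be the union of the sink discs, the set $\{|z|>R\}$ and, if $d=4$, the disc $B_0$. Let $\mathcal K$ be the complement of the union of $G$ and the source discs. By Lemma 1, we may apply Lemma 2 to $\mathcal K$ and $G$. Let $Y$ be the union of $\mathcal K$ with all rings and shells. Then $Y\cap G=\emptyset$.

**Lemma 9.** *Let $d=4$ and assume (H1)–(H3). For large $t$, the map $T$ is injective on $Y$ and satisfies $|T(z)-z|\le C/t$ there. Every orbit segment $z_1,\dots,z_n$ contained in $Y$ satisfies*

$$\prod_{i=1}^nJ(z_i)\ge c\,(1+\delta)^{\max\{0,\;n-Ct^2\}}. \tag{13}$$

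*Proof.* The bound on $|T(z)-z|$ follows from (6) and Lemma 5(iv).

Consider a source $\alpha$, with its coordinate $u$, and put $w=z-\alpha$. By (H3), $4(\operatorname{Re}\rho)^2<3|\rho|^2$, so (9) is positive for all $\sigma>0$. Hence, for each fixed $M$ and large $t$, the map $T$ is injective with $J\ge c$ on $\sigma_1\le|u|^2\le M^2$.

If $M$ is large, then in the part $|u|\ge M$ of the source disc,

$$|\Psi|\ge c|w|,\qquad \partial_z\Psi=O\big(|w|+t^{-2}|w|^{-2}\big),\qquad \partial_{\bar z}\Psi=O(1).$$

By (11), $\partial_zT=1+O(t^{-1}|u|^{-1}+|u|^{-4})$ and $\partial_{\bar z}T=O(|u|^{-2})$. Since $J=|\partial_zT|^2-|\partial_{\bar z}T|^2$ and $|u|\le Ct$,

$$\|DT-I\|\le C|u|^{-2},\qquad J\ge1-C\big(t^{-1}|u|^{-1}+|u|^{-4}\big). \tag{14}$$

Suppose that $z,z'\in Y$ have the same image. Then $|z-z'|\le C/t$. Fix a large $M'$. If $z$ is at distance at least $M'/t$ from every source, (6) and (14) give $\|DT-I\|\le1/2$ on the segment $[z,z']$, so $z=z'$. Otherwise both points lie in a fixed annulus $\sigma_1\le|u|^2\le M^2$, and again $z=z'$.

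By Lemma 5, an orbit segment in $Y$ has three consecutive parts, each possibly empty.

The first part lies in a ring, where $J\ge1+\delta$.

The second lies in the corresponding shell. It has at most $Ct^2$ points, and its $k$-th point satisfies $|u|^2\ge ck$. Boundedly many of these points have $|u|\le M$, and $J\ge c$ at each of them. The product of $J$ over the others is bounded below by (14), because

$$\sum_{1\le k\le Ct^2}\big(t^{-1}k^{-1/2}+k^{-2}\big)\le C .$$

The third part starts in $\mathcal K$. By Lemma 2, it has at most $Ct^2$ points, all in $\mathcal K'$, where $J=1+O(t^{-2})$. Multiplying the three estimates gives (13). □

**Theorem 10.** *Let $p$ be monic of degree three or four, with simple roots, and assume (H1)–(H3). There is $t_0(p)$ such that, for every $t\ge t_0(p)$, method (2) converges to a root of $p$ from almost every point of $\mathbb C$.*

*Proof.* The map $T$ is rational in $\operatorname{Re}z$ and $\operatorname{Im}z$, and $J$ is not identically zero. So the zeros of $\Delta$ and $J$ form a null set, and preimages of null sets are null.

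Let $N$ be the union of these zeros, the set $E_t\cap\{|z|>R\}$, and the sets of points that stay in a ring forever. By Lemmas 5 and 7, $N$ is null. It suffices to show that

$$E=E_t\setminus\bigcup_{n\ge0}T^{-n}(N)$$

is null. We have $T(E)\subset E$. By Lemmas 3 and 5(i), $E\subset Y$ if $d=3$, and $E\subset Y\cup B_0$ if $d=4$.

No orbit from $E$ stays in $Y$ forever. Indeed, such an orbit would avoid $\mathcal K$, by Lemma 2. By Lemma 5(ii) and (iii), it would leave each source disc that it enters, and it would then have to land in another source disc. By Lemma 5(iv), such a jump is possible only from a source with real residue. By (H3) there is at most one such source, so two successive jumps are impossible.

For $d=3$, this shows that $E$ is empty.

For $d=4$, it shows that every orbit from $E$ visits $E_0=E\cap B_0$ infinitely often. It remains to prove that $E_0$ is null. Let $\mathcal R:E_0\to E_0$ be the first return map. Write $J_{\mathcal R}(z)$ for the Jacobian of $T^n$ at $z$, where $n$ is the return time of $z$. Applying the area formula for each return time and adding, we obtain

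$$\operatorname{area}E_0=\int_{E_0}\Lambda(v)\,dA(v),\qquad \Lambda(v)=\sum_{\mathcal R(z)=v}\frac1{|J_{\mathcal R}(z)|}. \tag{15}$$

We show that $\Lambda<1$ on $E_0$. If $v\notin T(Y)$, every return to $v$ takes one step, and Lemma 8(iii) applies.

Suppose instead that $v=T(z')$ with $z'\in Y$. By Lemma 9, $v$ and $z'$ are within $C/t$ of each other and of $\partial B_0$. By Lemma 8(i), a preimage of $v$ in $B_0\setminus B_1$ would also be within $C/t$ of $v$. But (6) makes $T$ injective on $B(v,C/t)$, so there is no such preimage.

Together with Lemma 8(ii), this shows that every return to $v$ has the form

$$z_0\mapsto z_1\mapsto\dots\mapsto z_n\mapsto v,\qquad z_0\in B_1,\quad z_1,\dots,z_n\in Y,\quad n\ge0 .$$

Since $T$ is injective on $Y$ and on $B_1$, there is at most one such return for each $n$. Moreover, $|T(z_0)-\mu|\ge r/2$, so $|J(z_0)|\ge ct^4$ by Lemma 8(i). By (13),

$$\Lambda(v)\le Ct^{-4}\sum_{n\ge0}(1+\delta)^{-\max\{0,\;n-Ct^2\}}=O(t^{-2}),$$

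which is less than one for large $t$. Since $E_0$ has finite area, (15) forces $\operatorname{area}E_0=0$. □

For a cubic, $\rho_j=1/p'(\alpha_j)$, and (H1) says only that $\operatorname{Re}p'(\alpha_j)\ne0$ for all $j$. Theorem 10 therefore applies to the test polynomial $z^3-z$ of [6], whose derivatives at the roots are $2,-1,2$.

It also applies to $z^3-2z+2$. The real root is less than $-1$ and has residue $\rho_1>0$. The other two residues are conjugate, with real part $-\rho_1/2$. They are not real, because the three roots are not collinear. For this polynomial, Newton's method fails on an open set, whereas method (2) with a large tolerance fails only on a null set.

**Corollary 11.** *Almost every monic cubic satisfies (H1)–(H3), and almost every monic quartic satisfies (H1) and (H2). Moreover, let $p$ have simple roots. Then $E_{t,\theta}(p)$ is null for all $t\ge t_0(p,\theta)$:*

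*(i) for all but finitely many $\theta\in[0,2\pi)$, if $p$ is a cubic;*

*(ii) for a set of $\theta\in[0,2\pi)$ of measure at least $2\pi/3$, if $p$ is a quartic with $p(\mu)\ne0$.*

*Proof.* Passing from $p$ to $p_\theta$ multiplies the residues and the integrals of $\omega$ by $e^{2i\theta}$. The residues are nonzero, and the integrals in (H2) take countably many values. So (H1) excludes finitely many $\theta$, and (H2) countably many. Condition (H3) excludes finitely many $\theta$ for a cubic. For a quartic, each of the four residues excludes one sixth of the directions.

Now (i) and (ii) follow from (4) and Theorem 10. The first assertion follows from Fubini's theorem, since $p\mapsto p_\theta$ preserves Lebesgue measure on monic polynomials. □

## 3 The iterative method (2) for polynomials of degree five or more

For $d\le4$, the quantity $Q$ in (8) is affine in $|u|^2$. This is why a sink attracts a whole fixed disc in Lemma 3. For $d\ge5$, the real part of $Q$ can fall below $1/2$ and rise again, which stops orbits on their way to the root. We use this to obtain failure for large tolerances, and a Newton cycle to obtain failure for all the others.

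### 3.1 Two obstructions to convergence

Call a simple root $\alpha$ *shielded* if the polynomial $Q_\alpha(\sigma)=\sum_{k=0}^Kb_k(\alpha)\sigma^k$ satisfies $\operatorname{Re}b_K(\alpha)>0$ and

$$Q_\alpha(\sigma)\ne0,\qquad \sigma\,\big|1-1/Q_\alpha(\sigma)\big|^2>1\qquad\text{for all }\sigma\ge1. \tag{16}$$

**Lemma 12.** *Let $p_0$ have degree $d$ and a shielded root $\alpha_0$. There are $r,t_0>0$ and a neighborhood $\mathcal P$ of $p_0$ among polynomials of degree $d$ with the following property. For $p\in\mathcal P$, let $\alpha$ be the root of $p$ near $\alpha_0$. For every $t\ge t_0$, the annulus*

$$A_t=\Big\{z:\frac1{t|p'(\alpha)|}\le|z-\alpha|\le r\Big\}$$

*is contained in $E_t(p)$, and its inner radius is at most $r/2$.*

*Proof.* By shrinking $r$ and $\mathcal P$, we make the coefficients $b_k(z)$ in (8) as close as we wish to those of $Q_{\alpha_0}$, for all $|z-\alpha|\le r$ and independently of $t$. Put $\sigma=|u|^2$.

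The leading coefficient has positive real part, so there is $\sigma_0\ge4$ such that $\operatorname{Re}Q\ge2$ whenever $\sigma\ge\sigma_0$. In this range, (7) gives $1\le\sigma/4\le|u^+|^2<\sigma$. For $1\le\sigma\le\sigma_0$, condition (16) and compactness give $1<|u^+|^2\le C$, after further shrinking.

Choose $t_0$ so that $t_0^2|p'(\alpha)|^2r^2\ge\max(C,4)$ on $\mathcal P$. Then $T(A_t)\subset A_t$ for $t\ge t_0$. The compact set $A_t$ contains no root, so it lies in $E_t(p)$. □

**Lemma 13.** *Let $d\ge5$, so that $K\ge2$, and put*

$$Q_*(\sigma)=(\sigma-1)^2\Big(1+\frac{\sigma}{3K}\Big)^{K-2}+2i\sigma .$$

*If $p$ has degree $d$, vanishes at $0$ and has odd part $zQ_*(z^2)$, then $0$ is a shielded root.*

*Proof.* Here $p'(0)=1$, and (8) shows that $Q_\alpha=Q_*$ for $\alpha=0$. The leading coefficient of $Q_*$ is positive. For $\sigma\ge1$, put $A=\operatorname{Re}Q_*(\sigma)\ge0$, so that $|Q_*|^2=A^2+4\sigma^2>0$. The inequality in (16) is equivalent to

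$$(\sigma-1)|Q_*|^2+\sigma(1-2A)>0 .$$

For $1\le\sigma\le3/2$, it holds because $A\le\frac14e^{1/2}<\frac12$. For $\sigma\ge3/2$, it holds because $(\sigma-1)|Q_*|^2\ge\frac12\cdot4\sigma A$. □

**Lemma 14.** *Let $s(z)=z^3-2z+2$. There are $\eta_0>0$ and a disc $W_0$ such that $W_0\subset E_{t,\theta}(p)$ whenever $0<t\le\eta_0$, $\theta\in\mathbb R$, and $p$ is a polynomial of any degree with $|p-s|<\eta_0$ on $\{|z|\le3\}$.*

*Proof.* The Newton map $N_s(z)=(2z^3-2)/(3z^2-2)$ exchanges $0$ and $1$, and $N_s'(0)=0$. So there are small closed discs about $0$ and $1$, free of zeros of $ss'$, each of which is mapped into the interior of the other.

The divided difference is the mean of $p'$ on the segment $[z-h,z+h]$. By Cauchy's estimates, the iteration therefore tends to $N_s$ uniformly on these discs as $\eta_0\to0$. For small $\eta_0$, their union remains invariant and contains no root of $p$. □

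### 3.2 On the accessibility for every tolerance

We now place both obstructions in one polynomial, with overlapping ranges of $t$.

**Theorem 15.** *For every $d\ge5$, there are a nonempty open set $\mathcal O$ of polynomials of degree $d$, two discs $W_1,W_2$ and a number $t_0>0$ such that, for every $p\in\mathcal O$,*

$$W_1\subset E_t(p)\quad\text{if }0<t\le t_0,\qquad\qquad W_2\subset E_t(p)\quad\text{if }t\ge t_0 .$$

*In particular, if $W$ is a disc containing $W_1\cup W_2$, then*

$$\inf_{p\in\mathcal O}\ \inf_{t>0}\ \operatorname{area}\big(E_t(p)\cap W\big)>0 .$$

*Proof.* We first construct a polynomial with a shielded root and a triple root. Let $P=zQ_*(z^2)$ if $d$ is odd, and $P=zQ_*(z^2)+z^d$ if $d$ is even. The operator $\mathcal Lf=z^2f''-5zf'+8f$ multiplies $z^k$ by $(k-2)(k-4)$. Thus $\mathcal LP=3z+\cdots$ has degree $d$, and so it has a root $\beta\ne0$.

Choose $a_2,a_4$ so that $p_0=P+a_2z^2+a_4z^4$ satisfies $p_0(\beta)=p_0'(\beta)=0$. This linear system has determinant $2\beta^5\ne0$. Since $\mathcal Lp_0=\mathcal LP$, we also have $p_0''(\beta)=0$. Hence $p_0=(z-\beta)^3H(z)$ for a polynomial $H$.

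By Lemma 13, $0$ is a shielded root of $p_0$. Take $r$, $t_0$ and an open $\mathcal P$ from Lemma 12. After shrinking $\mathcal P$, the disc $W_2=B(3r/4,r/8)$ lies in $E_t(p)$ for all $p\in\mathcal P$ and $t\ge t_0$. By adding a small constant to $H$ if necessary, we may assume that $H(\beta)\ne0$ and that $(z-\beta)^3H$ still belongs to $\mathcal P$.

We now split the triple root. For small $\nu>0$, the polynomial

$$p_\nu(z)=\big((z-\beta)^3-2\nu^2(z-\beta)+2\nu^3\big)H(z)$$

belongs to $\mathcal P$. The substitution $z=\beta+\nu w$ turns method (2) for a polynomial $p$ with tolerance $t$ into method (2) for

$$\widetilde p(w)=\frac{p(\beta+\nu w)}{\nu^3H(\beta)}\qquad\text{with tolerance }\nu^2|H(\beta)|\,t .$$

For $p=p_\nu$, we have $\widetilde p(w)=s(w)H(\beta+\nu w)/H(\beta)$, which tends to $s$ as $\nu\to0$.

Fix $\nu$ so small that $\nu^2|H(\beta)|t_0\le\eta_0$ and $|\widetilde{p_\nu}-s|<\eta_0$ on $\{|w|\le3\}$. The last inequality persists on a neighborhood $\mathcal O\subset\mathcal P$ of $p_\nu$. By Lemma 14, $W_1=\beta+\nu W_0$ lies in $E_t(p)$ for all $p\in\mathcal O$ and $t\le t_0$. □

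The last step of this proof, applied with $H=1$, shows that every fixed tolerance fails on a disc for an open set of cubics. So the bound $t_0(p)$ in Theorem 10 must depend on $p$.

In degree five, the conclusion of Theorem 4 can even be reversed.

**Theorem 16.** *Let $p_*(z)=z^5+(2i-2)z^3+z$. For every disc $W$,*

$$\lim_{t\to\infty}\operatorname{area}\big(W\setminus E_t(p_*)\big)=0 .$$

*Proof.* We have $p_*=zQ_*(z^2)$ with $K=2$. So $0$ is shielded, and it is a sink with residue $1$.

Any other root $\alpha$ satisfies $\alpha^2+\alpha^{-2}=2-2i$. Hence $\alpha^4+\alpha^{-4}=-2-8i$, which forces $\operatorname{Re}\alpha^4<0$. Since $p_*'(\alpha)=2\alpha^4-2$, all four nonzero roots are simple sources. The residues add up to zero, so every sum over a nonempty proper subset has nonzero real part. Thus (H1) holds.

By Lemma 1, almost every trajectory tends to $0$. Given a compact set $\mathcal K\subset U$, apply Lemma 2 with $G=B(0,r)$, where $r$ comes from Lemma 12. The orbits from $\mathcal K$ enter $G$ at points of $\mathcal K'$, hence at a distance from $0$ that is bounded below independently of $t$. For large $t$, these points lie in $A_t$, so $\mathcal K\subset E_t$. Such compact sets exhaust the area of $W$. □

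Finally, in large degree it does not help to choose the direction of the increment as well.

**Corollary 17.** *There is $d_0$ such that, for each $d\ge d_0$, there is a nonempty open set of polynomials $p$ of degree $d$ for which $E_{t,\theta}(p)$ has interior points for all $t>0$ and all $\theta$.*

*Proof.* For $K=2$, the function $\sigma|1-1/Q_*(\sigma)|^2$ exceeds $1$ on $[1,\infty)$ and is less than $\sigma$ on $[2,\infty)$. So it maps some interval $[1,M^2]$ into $(1,M^2)$.

Let $p$ be a polynomial of any degree with $|p-p_*|<\eta$ on $\{|z|\le M+2\}$. For small $\eta$, it has a simple root $\alpha$ near $0$. Formula (7) holds with

$$Q=\frac{p(z+h)-p(z-h)}{2h\,g(z)},\qquad h=e^{i\theta}|u|\,\Big|\frac{g(z)}{g(\alpha)}\Big| .$$

By Cauchy's estimates, $Q\to Q_*(|u|^2)$ uniformly on $1\le|u|\le M$ as $\eta,\theta,1/t\to0$. Hence there are $\eta$ and $t_0$ such that this annulus is invariant and free of roots whenever $|\theta|\le\eta$ and $t\ge t_0$.

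Choose angles $\theta_1,\dots,\theta_n$ such that every direction is within $\eta$ of one of them. Choose points $z_1,\dots,z_n$ far from each other and from $0$, and put $\nu=\eta_0/t_0$. By Runge's theorem for a union of disjoint closed discs, there is a polynomial $p$ with

$$|p(z_j+e^{i\theta_j}w)-p_*(w)|<\eta\quad(|w|\le M+2,\ 1\le j\le n),\qquad |p(z)/\nu-s(z)|<\eta_0\quad(|z|\le3).$$

For $t\ge t_0$, the first inequalities give an annulus in $E_{t,\theta}(p)$ near some $z_j$. For $t\le t_0$, Lemma 14 applies to $p/\nu$ with tolerance $\nu t$. The inequalities persist under small perturbations, including the addition of a small multiple of $z^d$ for any $d>\deg p$. □

## 4 Conclusions

The accessibility of Newton's method is not an upper bound for that of the process introduced in [6]. For almost every polynomial of degree at most four, a suitable tolerance brings the proportion of convergent starting points in any disc arbitrarily close to one. In every higher degree, this is false on an open set of polynomials. The proportion is exactly one for almost every cubic, and for quartics that satisfy (H1)–(H3), once the tolerance is large enough.

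The gain is in accessibility only. By (6), large tolerances make the steps short away from the roots and saddles, and our bound $t_0(p)$ is not explicit. We have not decided whether (H3) can be removed from Theorem 10, and we have not determined the least $d_0$ in Corollary 17.
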